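# A Short Proof of Linear Convergence for Parallel Asynchronous Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Zhang and Hsieh (ICDM 2016) says that asynchronous dual coordinate descent with a small enough step size contracts the expected dual gap at every update. We give a short, self-contained proof. One induction shows that the error in a delayed read is, in mean square, a small fraction of the step that an exact read would produce. The serial analysis then applies with a factor of two lost. The proof covers every step size allowed by the original conditions, as well as considerably longer delays. The printed statement needs three corrections: to the contraction factor, to the set on which the error bound must hold, and to a misprinted normalization. We show by counterexamples that each is necessary.**

***Keywords*—Coordinate descent, Asynchronous algorithm, Error bound**

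## I. Introduction

Linear SVMs, logistic regression and ridge regression are often trained by dual coordinate descent [3]. On a multi-core machine, *PASSCoDe* [2] lets all threads perform these updates at once on a shared primal vector, so a thread may read a vector from which recent writes are missing. Zhang and Hsieh [1] observed that this can cause divergence, and introduced a damped version, *PASSCoDe-γ*. Their main result [1, Theorem 1] is that, under an error bound and two conditions on the step size $\gamma$, the dual objective $D$ satisfies

$$E[D(\alpha^{j+1})]-D^*\le\eta\,\big(E[D(\alpha^j)]-D^*\big)\quad\text{for every } j, \tag{1}$$

with a constant $\eta<1$.

Their proof imports three propositions from [2] and adds a fourth. It runs an induction on differences of squared step lengths, with a cross term for each delayed update, and then needs a second series of estimates to pass from step lengths to the objective. This paper gives a more direct argument. Our contributions are as follows:

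- We prove (1) from two short lemmas, only one of which involves delays. The tools are the triangle inequality, strong convexity of the subproblem, and nonexpansiveness of proximal maps. No result of [1] or [2] is used.
- We cover the whole step-size range of [1]. With the other constants fixed, our proof also allows delays of order $n^{1/2}$ for $n$ samples, whereas the conditions of [1] allow order $n^{1/4}$.
- The theorem is false exactly as printed, so we prove it in corrected form. We supply a valid $\eta$, require the error bound at the iterates, and normalize the data matrix as in [2]. The last two are what the proof in [1] itself uses. For every loss named in [1], and for arbitrary convex losses once $\gamma$ is small enough, we also prove (1) under the original error bound hypothesis.

Section II discusses earlier proofs, and Section III fixes the setting. Section IV presents the argument, Section V gives the counterexamples, and Section VI concludes. Complete proofs are in the Appendix (Section VII).

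## II. Related Work

**Induction on Step Lengths.** The proofs in [1], [2] adapt Liu and Wright [4], who show by induction that the expected squared step cannot shrink quickly. Liu et al. [5] use such an induction on exact gradients for smooth unconstrained problems, and Avron et al. [6] use a related lower bound for linear systems. These are the arguments closest to ours, and we take from them the idea that steps cannot collapse. We change the induction hypothesis to the error estimate that is finally needed, and measure everything in root mean square. This removes the cross terms and the second series of estimates.

**Lyapunov Functions and Amortization.** Later analyses charge the delay error to earlier progress [7], [8], [9], [10]. Cheung et al. [8] reach delays of order $n^{1/2}$ under weaker independence assumptions than ours. Traoré et al. [10] treat composite problems with an error bound at the iterates, and bound the gap by a quantity that contracts every $\tau+1$ updates, where $\tau$ is the maximum delay. For linear systems, Carson and Ma [11] obtain a contraction over blocks of updates, also using the triangle inequality in root mean square. Bounds of this kind allow the expected gap to rise at individual updates, so they do not give (1).

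**Serial Methods.** An error bound is known to imply a proximal Polyak–Łojasiewicz inequality, and hence a linear rate for serial coordinate descent [12] (see also [13]). Our Lemma 2 is a version of this fact. It is also classical that gradient methods tolerate small relative errors [14]. Our proof reduces the asynchronous method to that situation.

## III. Background

Given nonzero samples $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and convex losses $\ell_i$, the dual problem is

$$\min_{\alpha\in\mathbb R^n}D(\alpha):=\frac12\|w(\alpha)\|^2+\sum_i g_i(\alpha_i),\qquad w(\alpha):=\sum_i\alpha_ix_i,$$

where $g_i(u)=\ell_i^*(-u)$ is proper, closed and convex. The minimum $D^*$ is assumed to be attained, and $G:=D-D^*$ denotes the gap. Let $R_i=\|x_i\|^2$ and $R_{\min}=\min_iR_i$. As in [1], $\max_iR_i=1$. The inner product $\langle u,v\rangle_R=\sum_iR_iu_iv_i$ therefore satisfies

$$R_{\min}\|v\|^2\le\|v\|_R^2\le\|v\|^2 .$$

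### A. The Algorithm PASSCoDe-γ

For $0<\gamma\le1$, let $s(\alpha,w)$ be the minimizer over $v\in\mathbb R^n$ of

$$Q_\gamma(v;\alpha,w):=\sum_i\Big[\frac{R_i}{2\gamma}v_i^2+v_i\,x_i^Tw+g_i(\alpha_i+v_i)-g_i(\alpha_i)\Big].$$

Its $i$-th entry is the coordinate step [1, Eq. (10)]. The algorithm starts from $\alpha^0$ with $D(\alpha^0)<\infty$. Update $j$ reads a vector $\hat w^j$, draws an index $i(j)$, and sets

$$\alpha^{j+1}=\alpha^j+\delta^je_{i(j)},\qquad\delta^j=s_{i(j)}(\alpha^j,\hat w^j).$$

As in the analysis of [1], [2], the index $i(j)$ is uniform and independent of the past, including $\hat w^j$.

Put $w^j=w(\alpha^j)$. In the delay model [1, Eq. (11)], only writes of the last $\tau$ updates can be missing from $\hat w^j$. Thus

$$w^j-\hat w^j=\sum_{t=\max(0,j-\tau)}^{j-1}\delta^tP_{j,t}\,x_{i(t)}, \tag{2}$$

where each $P_{j,t}$ is a diagonal 0/1 matrix, which may depend on the past. Each $\alpha^j$ takes finitely many values, so all expectations below are finite.

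### B. Constants and the Error Bound

Following [2], let $\bar X$ have rows $x_i^T/R_i$, and define

$$M:=\max_{i,P}\|\bar XPx_i\|,$$

where $P$ ranges over diagonal 0/1 matrices. The $i$-th entry of $\bar Xx_i$ is 1, so $M\ge1$. (The main text of [1] divides the rows by $\|x_i\|$, but its appendix divides by $\|x_i\|^2$. See Example 3.)

The constant $L_{\max}$ of [1] bounds the curvature of $D$ along coordinates [1, Eq. (16)]. This curvature is at least $R_i$ along coordinate $i$, so $L_{\max}\ge1$. We use nothing else about $L_{\max}$.

Let $T_i(\alpha)$ be the value of $\alpha_i$ that minimizes $D$ with the other coordinates fixed. The *error bound* [2, Definition 1] holds at $\alpha$ if

$$\operatorname{dist}(\alpha,\arg\min D)\le\kappa\,\|T(\alpha)-\alpha\|. \tag{3}$$

It holds *from the beginning* if it holds on the level set $\{D\le D(\alpha^0)\}$.

### C. Step-Size Conditions

The conditions of [1, Theorem 1] are that, for some $\rho>0$ with $\rho^{-1}<1-4/\sqrt n$ and with $\theta=\sum_{t=1}^\tau\rho^{t/2}$,

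$$\gamma\le\frac{\sqrt n(1-\rho^{-1})-4}{4(1+\theta)M},\qquad\Big(1+\frac{e\tau\gamma M}{\sqrt n}\Big)\frac{e^2\tau^2\gamma^2M^2}{n}\le\frac{R_{\min}}{2L_{\max}}\le1. \tag{A}$$

Our proof leads to a simpler condition. With $\mu:=\sqrt{1-1/n}$, it reads

$$\sigma:=\frac{9\,\tau\gamma M}{4\sqrt n\,\mu^{\tau}}\le\min\Big\{\frac12,\sqrt{\frac{R_{\min}}2}\Big\}. \tag{B}$$

The factor $\mu^\tau$ lies in $[1/2,1]$ whenever $\tau\le n$.

## IV. Proposed Analysis

Define the *fresh step*, the *stale step* and the *read error* by

$$r^j:=s(\alpha^j,w^j),\qquad\hat r^j:=s(\alpha^j,\hat w^j),\qquad\varepsilon^j:=\gamma\bar X(w^j-\hat w^j).$$

The algorithm applies a random entry of $\hat r^j$, where a serial method would apply the same entry of $r^j$.

### A. How large is the read error?

If past read errors were small, then past updates were not much longer than the fresh steps. The fresh step then cannot have shrunk much during the last $\tau$ updates, so the current read error is small compared with it. This induction gives our first lemma.

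**Lemma 1.** *If $\sigma\le1/2$, then $E\|\varepsilon^j\|^2\le\sigma^2E\|r^j\|^2$ for every $j\ge0$.*

### B. How much does an update gain?

The second lemma concerns a single point and involves no delays.

**Lemma 2.** *Let $K:=1+2\kappa/\sqrt{R_{\min}}$. If $D(\alpha)<\infty$ and (3) holds at $\alpha$, then*

$$\min_vQ_\gamma(v;\alpha,w(\alpha))\le-\gamma\,G(\alpha)/K .$$

Using the stale step instead of the fresh one raises $Q_\gamma$ by at most $\|\varepsilon^j\|_R^2/(2\gamma)$. By Lemma 1, this costs at most half of the expected gain, which yields the main theorem.

**Theorem 1.** *Suppose that $\gamma\in(0,1]$ satisfies (A) or (B), and that the error bound (3) holds at the iterates. Then PASSCoDe-γ satisfies (1) for every $j\ge0$, with*

$$\eta=1-\frac{\gamma}{2nK},\qquad K=1+\frac{2\kappa}{\sqrt{R_{\min}}}.$$

The proofs are in the Appendix. Unlike [1], we compare the two steps inside the subproblem, so no smoothness of $g_i$ is needed and $L_{\max}$ does not enter the rate. We also avoid the inequality $\rho^{(\tau+1)/2}\le e$, which is used in [1, Eq. (26)] but is not among the hypotheses there.

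### C. What if the error bound holds only from the beginning?

An asynchronous run can leave its initial level set, although the expected objective decreases. In general this destroys linear convergence (Example 2). It does no harm in the following cases.

**Corollary 1.** *Suppose that $\gamma\in(0,1]$ satisfies (A) or (B), that (3) holds from the beginning, and that $G(\alpha^0)>0$. Then (1) holds with $\eta=1-\gamma/(2nK')$ in each of these cases:*

*(a) $\gamma\le2/(2\tau+1)$, with $K'=K$;*

*(b) the domain of $D$ has finite diameter $B$, with $K'=\max\{K,\,2,\,2B^2/G(\alpha^0)\}$;*

*(c) every $g_i$ is $\nu$-strongly convex, with $K'=1+1/\nu$.*

Case (a) places no restriction on the loss. Case (b) includes the hinge and logistic losses, and case (c) includes the squared hinge and square losses. If $G(\alpha^0)=0$, the algorithm never moves.

## V. Counterexamples

These examples justify the three changes to the printed statement. The proof of Theorem 1 does not depend on them.

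### A. The Contraction Factor

The factor printed in [1] is

$$1-\frac{\kappa}{L_{\max}}\Big(1-\frac{2L_{\max}}{R_{\min}}\Big(1+\frac{e\tau\gamma M}{\sqrt n}\Big)\frac{e^2\tau^2\gamma^2M^2}{n}\Big).$$

**Example 1.** Take the hinge loss with $x_i=e_i$ and positive labels, so that $D(\alpha)=\sum_i(\alpha_i^2/2-\alpha_i)$ on $[0,1]^n$. Let $\tau=0$ and $\alpha^0=0$. Then $\kappa=L_{\max}=R_{\min}=M=1$, and (A) holds with $\rho=2$ for large $n$. The printed factor is 0. However, an update multiplies one entry of $\mathbf 1-\alpha$ by $1-\gamma$, so the true factor is $1-\gamma(2-\gamma)/n$. Theorem 1 gives $1-\gamma/(6n)$, which has the right order in $\gamma$ and $n$.

### B. The Level Set

**Example 2.** Here (A) holds and (3) holds from the beginning, yet (1) fails for *every* $\eta<1$.

Let $x_1=x_2=e_1$, let $x_i=e_i$ for $i\ge3$, and take $\ell_i(z)=\cosh z-1$. Then $g_i=g$, where $g(0)=0$, $g'=\operatorname{arsinh}$ and $g(u)\ge\max\{0,|u|-1\}$. Let $\gamma=3/4$, $\tau=2$ and $\hat w^j=w^{\max(0,j-2)}$, and start at $\alpha^0=Ae_1$ with $A\ge1$.

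We have $M=\sqrt2$, $R_{\min}=1$ and $L_{\max}\le3$, so (A) holds with $\rho=2$ for a large fixed $n$. The level set is compact, and $D$ is $c$-strongly convex on it for some $c>0$. There $c\|\alpha\|\le\|\nabla D(\alpha)\|\le2\|T(\alpha)-\alpha\|$, which is (3).

For $i=1,2$, the number $\alpha_i^j+\hat r_i^j$ is the image of $\alpha_i^j-\gamma\hat w_1^j$ under a proximal map that fixes 0. By induction its absolute value is at most $3^{j+1}A$. The optimality condition of the subproblem gives

$$|\hat r_i^j+\gamma\hat w_1^j|=\gamma\,|g'(\alpha_i^j+\hat r_i^j)|\le b_j:=\log(3^{j+2}A). \tag{4}$$

*A rare run goes far.* Let $a_t$ be the value of $\alpha_1^t$ when index 1 is always drawn, and put $a_{-2}=a_{-1}=A$. By (4), $|a_{t+1}-a_t+\gamma a_{t-2}|\le b_t$. The polynomial $\zeta^3-\zeta^2+3/4$ has a root in $(-3/4,0)$, and the product of its roots is $-3/4$. Hence it has a root $\zeta$ with $|\zeta|>1$. The numbers

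$$\psi_t=a_t+(\zeta-1)a_{t-1}+\zeta(\zeta-1)a_{t-2}$$

satisfy $\psi_0=\zeta^2A$ and $|\psi_{t+1}-\zeta\psi_t|\le b_t$. Choose $A$ so large that $A\ge1+\sum_{t\ge0}b_t|\zeta|^{-t-1}$. Then $|\psi_k|\ge|\zeta|^k$ for all $k$. So for some $c'>0$ we have $|a_k|\ge c'|\zeta|^k$ for infinitely many $k$.

*The return is slow.* By (4), the conditional mean increment of $\alpha_1-\alpha_2$ at update $t$ has absolute value $|\hat r_1^t-\hat r_2^t|/n\le b_t$. Also $G(\alpha)\ge|\alpha_1-\alpha_2|-2$. Conditioning on the first $k$ indices being 1, we get

$$E[G(\alpha^j)]\ge n^{-k}\Big(|a_k|-\sum_{t<j}b_t-2\Big)\qquad(j\ge k).$$

The sum is $O(j^2)$. For large $k$ as above and $j=\lceil|\zeta|^{k/3}\rceil$, the right side is at least $n^{-k}\ge j^{-C}$, where $C=3\log n/\log|\zeta|$. Thus the expected gap does not decay geometrically.

### C. The Normalization

**Example 3.** If $M$ is computed from the rows $x_i^T/\|x_i\|$, then (A) does not even make $E[D(\alpha^j)]$ monotone.

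Take $x_1=\dots=x_{n-1}=e_1/\sqrt{n-1}$, $x_n=e_2$, and $g_i(u)=\nu u^2/2$. For $\nu>0$, (3) holds everywhere. Let $\gamma=0.255$, $\tau=1$, $\hat w^j=w^{\max(0,j-1)}$ and $\alpha^0=\sqrt{n-1}\,e_1$. The misprinted $M$ equals 1, while $R_{\min}=1/(n-1)$ and $L_{\max}=1+\nu$. Since $2e^2\gamma^2<1$, (A) holds with $\rho=2$ for large $n$ and small $\nu$.

At $\nu=0$ and fixed $j$, we have $E[D(\alpha^j)]\to\omega_j^2/2$ as $n\to\infty$, where $\omega_{j+1}=\omega_j-\gamma\omega_{j-1}$ and $\omega_{-1}=\omega_0=1$. Since $\gamma>1/4$, the characteristic roots are nonreal and $\omega_j$ changes sign. At the first $j$ with $\omega_j\le0$, we have $\omega_{j+1}<\omega_j\le0$. So the expected objective increases at this update for large $n$. By continuity, it still does for small $\nu>0$.

## VI. Conclusions

With a small enough step size, a delayed read is a small relative error in mean square. One induction proves this, and the serial argument then shows that the expected gap contracts at every update. This establishes the corrected theorem of Zhang and Hsieh on its whole step-size range and for longer delays.

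## References

[1] H. Zhang and C.-J. Hsieh. Fixing the convergence problems in parallel asynchronous dual coordinate descent. In *ICDM*, 2016.

[2] C.-J. Hsieh, H.-F. Yu, and I. S. Dhillon. PASSCoDe: Parallel ASynchronous Stochastic dual Co-ordinate Descent. In *ICML*, 2015. arXiv:1504.01365.

[3] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

[4] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM Journal on Optimization*, 25, 2015. arXiv:1403.3862.

[5] J. Liu, S. J. Wright, C. Ré, V. Bittorf, and S. Sridhar. An asynchronous parallel stochastic coordinate descent algorithm. *Journal of Machine Learning Research*, 16, 2015. arXiv:1311.1873.

[6] H. Avron, A. Druinsky, and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. In *IPDPS*, 2014.

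[7] T. Sun, R. Hannah, and W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.

[8] Y. K. Cheung, R. Cole, and Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.

[9] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

[10] C. Traoré, S. Salzo, and S. Villa. Convergence of an asynchronous block-coordinate forward-backward algorithm for convex composite optimization. arXiv:2201.05498, 2022.

[11] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

[12] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML*, 2016. arXiv:1608.04636.

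[13] I. Necoara and D. Clipici. Parallel coordinate descent methods for composite minimization: Convergence analysis and error bounds. arXiv:1312.5302, 2013.

[14] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[15] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

## VII. Appendix

We use three elementary properties of the subproblem. First, expanding the square in $D$ gives

$$Q_1(v;\alpha,w(\alpha))=\sum_i\big[D(\alpha+v_ie_i)-D(\alpha)\big]. \tag{5}$$

Second, strong convexity gives, for $s=s(\alpha,w)$ and every $v$,

$$Q_\gamma(v;\alpha,w)\ge Q_\gamma(s;\alpha,w)+\frac{\|v-s\|_R^2}{2\gamma}. \tag{6}$$

At $v=0$ this says $\|s\|_R^2\le-2\gamma\,Q_\gamma(s;\alpha,w)$.

Third, $\alpha_i+s_i(\alpha,w)$ is the image of $\alpha_i-\gamma(\bar Xw)_i$ under the proximal map of $\gamma g_i/R_i$. Proximal maps are nonexpansive, so

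$$|s_i(\alpha,w)-s_i(\alpha',w')|\le\gamma\,|(\bar X(w-w'))_i|\quad\text{whenever }\alpha_i=\alpha_i'. \tag{7}$$

### A. Proof of Lemma 1

For $\tau=0$ the read error vanishes, so let $\tau\ge1$. Write $\|Z\|_E=(E\|Z\|^2)^{1/2}$, which is a norm, and put

$$u_t=\|r^t\|_E,\qquad h=\frac{3\gamma M}{2\sqrt n},\qquad\lambda=\mu-h.$$

The hypothesis $\sigma=\frac32\tau h\mu^{-\tau}\le\frac12$ means $\tau h\le\mu^\tau/3$. Hence $0<\lambda<1$ and $\lambda^\tau\ge\mu^\tau-\tau h\ge\frac23\mu^\tau$.

Fix $j\ge0$, assume that $\|\varepsilon^t\|_E\le\sigma u_t$ for all $t<j$, and consider any such $t$. By (7), $\|\hat r^t-r^t\|\le\|\varepsilon^t\|$, so $\|\hat r^t\|_E\le\frac32u_t$. Since $\delta^t$ is a uniformly chosen entry of $\hat r^t$,

$$\gamma M\|\delta^t\|_E\le hu_t. \tag{8}$$

Deleting entry $i(t)$ from $r^t$ leaves a vector whose $\|\cdot\|_E$-norm is $\mu u_t$. Update $t$ changes no other entry of $\alpha$, and it adds $\delta^tx_{i(t)}$ to $w$. By (7), the remaining entries of $r^t$ therefore differ from those of $r^{t+1}$ by a vector of length at most $\gamma M|\delta^t|$. The triangle inequality and (8) give

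$$u_{t+1}\ge\mu u_t-hu_t=\lambda u_t. \tag{9}$$

Applying (2), (8) and (9) in turn,

$$\|\varepsilon^j\|_E\le\sum_{t=\max(0,j-\tau)}^{j-1}\gamma M\|\delta^t\|_E\le\tau h\lambda^{-\tau}u_j\le\sigma u_j.\qquad\square$$

### B. Proof of Lemma 2

We omit the arguments $\alpha,w(\alpha)$. By (5), $p=T(\alpha)-\alpha$ minimizes $Q_1$. Let $\alpha+z$ be the optimal solution nearest to $\alpha$. Then (3) gives

$$\|z\|_R\le\kappa\|p\|_R/\sqrt{R_{\min}}. \tag{10}$$

Dropping the term $\frac12\|w(v)\|^2$ from the expansion of $D(\alpha+v)$ shows that

$$D(\alpha+v)-D(\alpha)\ge Q_1(v)-\tfrac12\|v\|_R^2\quad\text{for all }v. \tag{11}$$

Take $v=z$, and use (6), (10) and $\|p\|_R^2\le-2Q_1(p)$:

$$-G(\alpha)\ge Q_1(p)+\tfrac12\|z-p\|_R^2-\tfrac12\|z\|_R^2\ge Q_1(p)-\|p\|_R\|z\|_R\ge KQ_1(p).$$

Finally, convexity of the $g_i$ gives $Q_\gamma(\gamma p)\le\gamma Q_1(p)\le-\gamma G(\alpha)/K$. $\square$

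### C. Proof of Theorem 1

**Under (B).** Fix $j$, drop it from $r^j,\hat r^j,\varepsilon^j$, and let $Q=Q_\gamma(\cdot\,;\alpha^j,w^j)$. The stale step minimizes $Q_\gamma(v;\alpha^j,\hat w^j)=Q(v)-\langle\varepsilon,v\rangle_R/\gamma$. Applying (6) to this function at $v=r$ gives

$$Q(\hat r)\le Q(r)+\frac1\gamma\Big(\langle\varepsilon,\hat r-r\rangle_R-\frac12\|\hat r-r\|_R^2\Big)\le Q(r)+\frac{\|\varepsilon\|_R^2}{2\gamma}.$$

By Lemma 1, (B) and (6),

$$E\|\varepsilon\|_R^2\le\sigma^2E\|r\|^2\le\tfrac12E\|r\|_R^2\le-\gamma\,E[Q(r)].$$

Now average over $i(j)$ using (5) and $Q_1\le Q_\gamma$, and then apply the last two displays and Lemma 2:

$$n\,E\big[D(\alpha^{j+1})-D(\alpha^j)\big]\le E[Q(\hat r)]\le\tfrac12E[Q(r)]\le-\frac{\gamma}{2K}E[G(\alpha^j)].$$

This is (1).

**From (A) to (B).** It remains to compare the constants. We may assume $\tau\ge1$, and (A) forces $n>16$. Put $q=\gamma M/\sqrt n$. The first inequality in (A) says $\rho^{-1}\le1-4/\sqrt n-4q(1+\theta)$, so $\rho^{1/4}\ge\exp\big(1/\sqrt n+q(1+\theta)\big)$. By the AM–GM inequality and $e^y\ge ey$,

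$$1+\theta\ge(\tau+1)\rho^{\tau/4}\ge(\tau+1)\,e^{\tau/\sqrt n}\cdot e\tau q(1+\theta).$$

Cancel $1+\theta$. Since $9/4<e$ and $\mu^{-\tau}\le e^{\tau/n}\le e^{\tau/(4\sqrt n)}$, we obtain

$$\sigma=\tfrac94\tau q\mu^{-\tau}\le\frac{e^{-3\tau/(4\sqrt n)}}{\tau+1}\le\frac12. \tag{12}$$

If $\tau\le\sqrt n$, then $\mu^{2\tau}\ge1-\tau/n\ge3/4$. The second inequality in (A) and $L_{\max}\ge1$ give

$$\sigma^2\le\tfrac{27}4\tau^2q^2\le e^2\tau^2q^2\le R_{\min}/2,$$

so (B) holds.

If $\tau>\sqrt n$, change variables to $x_i'=x_i/\|x_i\|$, $\alpha_i'=\|x_i\|\alpha_i$ and $g_i'(u)=g_i(u/\|x_i\|)$, where primes mark the rescaled problem. The algorithm, the vectors $w^j,\hat w^j$ and the objective values are unchanged. Now $R'_{\min}=1$, and (10) is the error bound with $\kappa'=\kappa/\sqrt{R_{\min}}$, so $K$ is unchanged too. The samples are unit vectors, so $M'\le\sqrt n\le\sqrt nM$. By (12), $\sigma'\le\sqrt n\,\sigma\le e^{-3/4}<1/2$. Hence (B) holds for the rescaled problem. $\square$

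### D. Proof of Corollary 1

(a) We use the classical summation argument for partially asynchronous methods [15]. Let $a_j=\|x_{i(j)}\|\,|\delta^j|$. Applying (6) in the single coordinate $i(j)$ at $v=0$, and then (2), gives

$$D(\alpha^{j+1})-D(\alpha^j)\le-\Big(\frac1\gamma-\frac12\Big)a_j^2+a_j\sum_{t=\max(0,j-\tau)}^{j-1}a_t .$$

Summing over $j<k$ with $a_ja_t\le(a_j^2+a_t^2)/2$, we get

$$D(\alpha^k)-D(\alpha^0)\le-\Big(\frac1\gamma-\frac12-\tau\Big)\sum_{j<k}a_j^2\le0.$$

So every iterate lies in the level set, and Theorem 1 applies.

For the other two cases, use the notation of Section VII-B. The proof of Theorem 1 needs the error bound only to obtain $Q_1(p)\le-G(\alpha)/K$, and rescaling does not affect this inequality. It is therefore enough to prove it, with $K'$ in place of $K$, on the whole domain of $D$. If the $g_i$ are $\nu$-strongly convex with $\nu\ge0$, then (11) gives, for $t\in[0,1]$,

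$$Q_1(p)\le Q_1(tz)\le-tG(\alpha)+\tfrac12\big(t^2-\nu t(1-t)\big)\|z\|^2 .$$

(b) Inside the level set, use the proof of Lemma 2. Outside it, take $\nu=0$ and $t=\min\{1,G(\alpha^0)/B^2\}$, which gives $Q_1(p)\le-tG(\alpha)/2$.

(c) Take $t=\nu/(1+\nu)$, for which the last term vanishes. $\square$
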